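\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\f}{\bs{f}}
\newcommand{\x}{\bs{x}}
\newcommand{\z}{\bs{z}}
\newcommand{\w}{\bs{w}}
\newcommand{\bt}{\bs{t}}
\newcommand{\A}{\bs{A}}
\newcommand{\bP}{\bs{P}}
\newcommand{\bS}{\bs{S}}
\newcommand{\bth}{\bs{\theta}}
\newcommand{\bmu}{\bs{\mu}}
\newcommand{\Sig}{\bs{\Sigma}}

\begin{document}

\begin{center}
{\large\textbf{A SHORT PROOF OF ASYMPTOTIC NORMALITY\\[2pt]
FOR MISSPECIFIED QUANTILE REGRESSION}}\bigskip

Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract \ }We give a short proof of the limit theorem on which
Kong and Wiens base their robust designs for quantile regression. The estimate
satisfies one linear inequality for each value of the parameter, and finitely
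many of these inequalities suffice to locate it. The rest of the proof consists
of the mean and variance of a sum of indicators, and the central limit theorem.
There is no expansion of the objective function, no convexity lemma, and no
other appeal to uniform convergence in the parameter. The maximum mean squared
error then follows, in discrete and continuous design spaces together, from the
Cauchy--Schwarz inequality.

\section{Introduction}

Regression quantiles were introduced by Koenker and Bassett (1978). Kong and
Wiens (2015) showed how to design for them when the fitted response is slightly
wrong and the errors are heteroscedastic. Their Theorem 1 states that the
estimate is asymptotically normal, with an explicit bias. Their Theorems 2 and 3
maximize the resulting loss, and all of their designs are derived from these
maxima. The proof of Theorem 1, in Kong and Wiens (2014), follows Knight (1998).
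The objective function is split by an integral identity and shown to have a
quadratic limit, and a theorem on minimizers of convex processes is invoked. A
second round of expansions then identifies the limiting moments.

The simplest earlier route of which we are aware is that of Pollard (1991) and
Hjort and Pollard (1993). Apart from the central limit theorem it has three
parts: a pointwise quadratic expansion of the objective function, a
\textit{convexity lemma} which makes the expansion uniform on compact sets, and
a lemma on the nearness of minimizers. This remains the method in current work
-- see Brunel (2025), Arellano, Higgins and Weidner (2026) and Chiang and Wu
(2026). Chiang, Galvao, Wei and Wu (2026) use the subgradient inequality, as we
shall, but do so in order to return from the score to the objective function,
to which the convexity lemma is then applied.

An older route works with the \textit{score} throughout, and exploits its
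monotonicity -- see Jure\v{c}kov\'{a} (1977), Ruppert and Carroll (1980), Brown
(1985) and Ritov (1987). The pointwise calculation is then easier, being linear
rather than quadratic. But the expansion is to be evaluated at the estimate. It
must therefore again be made uniform, and the estimate must be shown to be
$\sqrt{n}$-consistent and to be an approximate root of a discontinuous function.

In this article we keep the easier calculation and dispense with the steps which
follow it, by never evaluating the score at the estimate. Two borrowed ideas
make this possible. One, due to Minty (1962), is to describe the zero of a
monotone map through inequalities at other points. The other, familiar from
Le~Cam's discretized estimates (van der Vaart 1998, \S 5.7), is that a pointwise
approximation may be used at a random point if that point is confined to a fixed
finite set. We have not seen the two combined for the present purpose.

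The model and the limit theorem are in \S\ref{sec:model}, and the maximum loss
is in \S\ref{sec:loss}. In \S\ref{sec:examples} we illustrate the regularity
conditions. Proofs are in the Appendix. That of the limit theorem uses nothing
beyond Chebyshev's inequality, Slutsky's theorem and the Lindeberg central limit
theorem.

\section{Quantile regression in an approximate model\label{sec:model}}

At design points $\x_1,\ldots,\x_n$ in a space $\chi$, which may depend on $n$
and need not be distinct, one observes
\begin{equation}
Y_i=\f'(\x_i)\bth+\delta_n(\x_i)+\sigma(\x_i)\varepsilon_i. \label{model}
\end{equation}
Here $\f$ is a $p$-vector of regressors and $\sigma_i=\sigma(\x_i)>0$. The
errors are i.i.d., with distribution function $G$ and $G(0)=\tau\in(0,1)$. The
model error $\delta_n$ is $O(n^{-1/2})$, with $\sqrt{n}\delta_n\to\delta_0$. The
estimate $\hat{\bth}_n$ is any measurable minimizer over $\bs{\vartheta}$ of
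\[
\sum_{i=1}^n\rho_\tau\left(Y_i-\f'(\x_i)\bs{\vartheta}\right),\qquad
\rho_\tau(r)=\max\{\tau r,(\tau-1)r\}.
\]
The empirical measure $\xi_n$ of the design has a weak limit $\xi$, in terms of
which
\begin{equation}
\bmu_0=\int_\chi\frac{\delta_0\f}{\sigma}\,d\xi,\qquad
\bP_0=\int_\chi\f\f'\,d\xi,\qquad
\bP_1=\int_\chi\frac{\f\f'}{\sigma}\,d\xi. \label{moments}
\end{equation}
Both matrices are assumed to be positive definite. We put
\[
\z_i=\frac{\f(\x_i)}{\sqrt{n}},\qquad
b_i(\bt)=\frac{\z_i'\bt-\delta_n(\x_i)}{\sigma_i},
\]
so that the $i^{th}$ residual at $\bth+\bt/\sqrt{n}$ is
$r_i(\bt)=\sigma_i\{\varepsilon_i-b_i(\bt)\}$.

\subsection{Asymptotics}

With $a_i=-\delta_n(\x_i)/\sigma_i$, the conditions listed by Kong and Wiens
(2014) are as follows.

\begin{description}
\item[(A1)] $G$ has two continuous derivatives, and its density $g$ is positive
and Lipschitz.
\item[(A2)] $\max_i\|\z_i\|\to0$.
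\item[(A3)] The sums $\sum\{\tau-G(a_i)\}\z_i$,
$\sum G(a_i)\{1-G(a_i)\}\z_i\z_i'$ and $\sum g(a_i)\z_i\z_i'/\sigma_i$ have
limits $\bmu$, $\Sig_0$ and $\Sig_1$, the last two positive definite.
\end{description}

\noindent They also follow two conventions in passing to the limit: design
averages tend to the corresponding integrals, and the arguments $b_i(\bt)$ are
small enough that $G$ may be expanded inside the sums. We follow the same
conventions, and record them explicitly.

\begin{description}
\item[(C1)] $\sum\z_i\delta_n(\x_i)/\sigma_i\to\bmu_0$,
\ $\sum\z_i\z_i'\to\bP_0$ \ and \ $\sum\z_i\z_i'/\sigma_i\to\bP_1$.
\item[(C2)] For each fixed $\bt$ the sum $\sum\|\z_i\|\,|b_i(\bt)|$ is bounded.
For each $c>0$, the total of its terms with $|b_i(\bt)|>c$ tends to zero.
\end{description}

\noindent These are automatic in a finite design space, and hold in a continuous
one under the usual conditions for taking limits under the integral sign. If
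either is abandoned the theorem is false. All of this is checked in
\S\ref{sec:examples}.

\begin{theorem}[Kong and Wiens]\label{thm:normal}
Under (A1) -- (A3), with limits understood as in (C1) and (C2),
\[
\sqrt{n}\left(\hat{\bth}_n-\bth\right)\overset{L}{\rightarrow}
N\left(\bP_1^{-1}\bmu_0,\ \frac{\tau(1-\tau)}{g^2(0)}
\bP_1^{-1}\bP_0\bP_1^{-1}\right).
\]
\end{theorem}

The proof does not use (A3), and of (A1) it uses only that $g(0)=G'(0)$ exists
and is positive. It rests on the following lemma.

\begin{lemma}\label{lem:locate}
Let $\langle\cdot,\cdot\rangle$ be an inner product on $\mathbb{R}^p$. Let
$\hat{\bt}_n$ and $\w_n$ be random vectors with $\w_n=O_p(1)$, and let
$\bs{s}_n$ be random maps of $\mathbb{R}^p$ into itself. Suppose that, for each
fixed $\bt$,
\[
\text{(i) }\ \langle\hat{\bt}_n-\bt,\bs{s}_n(\bt)\rangle\leq0,\qquad
\text{(ii) }\ \bs{s}_n(\bt)=\bt-\w_n+o_p(1).
\]
Then $\hat{\bt}_n=\w_n+o_p(1)$.
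\end{lemma}

The idea is to step a short distance from $\w_n$ towards $\hat{\bt}_n$, and to
round to a point $\bt$ of a fixed grid. If $\hat{\bt}_n$ were still well ahead,
then $\hat{\bt}_n-\bt$ and $\bs{s}_n(\bt)$ would both point forwards, contrary
to (i).

\subsection{Maximum MSE; discrete and continuous spaces\label{sec:loss}}

Let $\lambda$ be the uniform probability measure if $\chi$ has $N>p$ points, and
Lebesgue measure if $\chi$ is continuous. Put $\A=\int\f\f'd\lambda$ and
$\bs{\beta}=\bP_1^{-1}\bmu_0$. The model error ranges over
\[
\Delta_0=\left\{\delta_0:\ \int\delta_0\f\,d\lambda=\bs{0},\
\int\delta_0^2\,d\lambda\leq\eta^2\right\}.
\]
As in the calculations of Kong and Wiens, asymptotic mean squared error
(\textsc{mse}) refers to the second moment of the limit law. For the prediction
error $\sqrt{n}\{\f'(\x)(\hat{\bth}_n-\bth)-\delta_n(\x)\}$, the integral of
this moment with respect to $\lambda$ is
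\[
\text{\textsc{mse}}(\delta_0)=V+\bs{\beta}'\A\bs{\beta}
+\int\delta_0^2\,d\lambda,\qquad
V=\frac{\tau(1-\tau)}{g^2(0)}\,tr\left(\A\bP_1^{-1}\bP_0\bP_1^{-1}\right).
\]
We write $ch_{\max}$ for the largest eigenvalue.

\begin{theorem}\label{thm:loss}
Let $\xi$ have density $m$ with respect to $\lambda$. Put $v=m/\sigma$, with
$v=0$ where $m=0$, and suppose that $\A$ and $\bP_2=\int v^2\f\f'd\lambda$ are
finite. Then
\begin{equation}
\max_{\Delta_0}\text{\textsc{mse}}(\delta_0)
=V+\eta^2ch_{\max}\left(\A\bP_1^{-1}\bP_2\bP_1^{-1}\right). \label{maxloss}
\end{equation}
\end{theorem}

In a continuous space $\bP_1^{-1}\bP_2\bP_1^{-1}$ is the matrix $\bs{T}_2$ of
Kong and Wiens, and (\ref{maxloss}) is their Theorem 3. In a discrete space
$m(\x)=N\xi(\{\x\})$ and this matrix is $N\bs{T}_2$, so that we obtain their
Theorem 2 with $N\eta^2$ in place of $\eta^2$. The difference is one of
normalization. In the arXiv version of their article the proof bounds the
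\textit{sum} of the $\delta_0^2(\x)$ by $\eta^2$, while the definition of
$\Delta_0$ bounds the \textit{average}. This relabels the constant which weights
bias against variance, and leaves the family of minimax designs unchanged.

\section{Examples: The passage to the limit\label{sec:examples}}

The proofs do not depend on this section, which concerns the scope of (C1) and
(C2).\medskip

\noindent\textbf{Example 3.1}. Suppose that $\chi$ is finite. Alternatively,
suppose that it is compact, that $\f$, $\sigma>0$ and $\delta_0$ are continuous,
and that $\sqrt{n}\delta_n\to\delta_0$ uniformly. Then (C1) follows from the
weak convergence of $\xi_n$. Both $\|\z_i\|$ and $b_i(\bt)$ are $O(n^{-1/2})$
uniformly in $i$, and this gives (C2).\medskip

\noindent\textbf{Example 3.2}. Unbounded or discontinuous functions, and scales
approaching zero, are also covered. Suppose that the law of
$(\f,\sigma,\sqrt{n}\delta_n)$ under $\xi_n$ tends weakly to that of
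$(\f,\sigma,\delta_0)$ under $\xi$, where $\sigma>0$ a.e.\ $[\xi]$. Suppose too
that the integrands in (\ref{moments}), with $\sqrt{n}\delta_n$ for $\delta_0$,
are uniformly integrable under $\xi_n$. Then (C1) holds. The sum in (C2) is the
$\xi_n$-integral of the uniformly integrable function
$\|\f\|\,|\f'\bt-\sqrt{n}\delta_n|/\sigma$. The set on which
$|\f'\bt-\sqrt{n}\delta_n|/\sigma>c\sqrt{n}$ has $\xi_n$-measure tending to
zero, and so (C2) holds.\medskip

\noindent\textbf{Example 3.3}. Neither convention can be dropped. Take
$\chi=[0,1]$, $f\equiv1$, $\delta_n\equiv0$ and $G$ satisfying (A1). Let
$\sigma=1$ at the rationals, $\sigma=1/k$ at $y_k=1/(\pi k)$ for $k=1,2,\ldots$,
and $\sigma=1/2$ elsewhere. For the design $x_i=i/n$ the limit $\xi$ is Lebesgue
measure, $P_0=1$ and $P_1=2$. All conditions but (C1) hold. But
$\hat{\theta}_n-\theta$ is a sample quantile of the errors, and its asymptotic
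variance $\tau(1-\tau)/g^2(0)$ is four times that in Theorem \ref{thm:normal}.
Now move $x_1$ to $y_n$. Then $n^{-1}\sum1/\sigma_i\to2$, and all conditions but
(C2) hold. The score (\ref{score}) changes by at most $n^{-1/2}$, so that by
Lemma \ref{lem:locate} the limit law is unchanged and the conclusion again
fails.

\section{Summary and concluding remarks}

Of the three parts of the argument of Hjort and Pollard (1993), the quadratic
expansion has been replaced by a linear one, in which each random term is a
multiple of an indicator. The nearness of minimizers has been replaced by Lemma
\ref{lem:locate}, whose proof is about as long. The convexity lemma has been
removed. Since we expand $G$ about zero from the start, the second round of
expansions in Kong and Wiens (2014) has been removed as well.

Uniform convergence is not concealed in Lemma \ref{lem:locate}, and indeed need
not hold under its hypotheses. With $p=1$ and $\hat{t}_n=w_n=0$, the functions
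$s_n(t)=t+nI(t=1/n)$ satisfy (i) and (ii) but are not even uniformly bounded on
$[0,1]$.

\appendix
\section*{Appendix: Derivations}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Proof of Lemma \ref{lem:locate}}. Write $|\cdot|$ for the norm
of the inner product. Fix $\alpha,M>0$, and a finite set $\Lambda$ which comes
within $\alpha$ of every point of the ball $\{|\bt|\leq M+3\alpha\}$. Consider
the event that
\[
|\w_n|\leq M\quad\text{and}\quad
|\bs{s}_n(\bt)-(\bt-\w_n)|\leq\alpha\ \text{ for all }\bt\in\Lambda.
\]
Suppose that, on this event, $\hat{\bt}_n=\w_n+d\bs{e}$ with $|\bs{e}|=1$ and
$d>8\alpha$. Choose $\bt\in\Lambda$ within $\alpha$ of $\w_n+3\alpha\bs{e}$.
Then $\bs{s}=\bs{s}_n(\bt)$ is within $2\alpha$ of $3\alpha\bs{e}$, so that
$\langle\bs{e},\bs{s}\rangle\geq\alpha$ and $|\bs{s}|\leq5\alpha$. Hence
\[
\langle\hat{\bt}_n-\bt,\bs{s}\rangle
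\geq(d-3\alpha)\langle\bs{e},\bs{s}\rangle-\alpha|\bs{s}|
\geq\alpha(d-8\alpha)>0,
\]
contrary to (i). Since $\Lambda$ is finite, (ii) now gives
\[
\limsup_nP\left(|\hat{\bt}_n-\w_n|>8\alpha\right)
\leq\limsup_nP\left(|\w_n|>M\right),
\]
and the right side tends to zero as $M\to\infty$.\hfill$\square$\medskip

\noindent\textbf{Proof of Theorem \ref{thm:normal}}. Put
$\hat{\bt}_n=\sqrt{n}(\hat{\bth}_n-\bth)$ and
\begin{equation}
\bS_n(\bt)=\sum\z_i\{I(\varepsilon_i\leq b_i(\bt))-\tau\},\qquad
\bs{U}_n=\sum\z_i\{\tau-I(\varepsilon_i\leq0)\}. \label{score}
\end{equation}
With $\psi(r)=\tau-I(r\leq0)$ we have $\rho_\tau(u)\geq u\psi(r)$ for all $u$
and $r$, with equality if $u=r$. Since $\hat{\bt}_n$ minimizes
$\sum\rho_\tau(r_i(\cdot))$, for every $\bt$
\begin{equation}
0\geq\sum\{\rho_\tau(r_i(\hat{\bt}_n))-\rho_\tau(r_i(\bt))\}
\geq\sum\{r_i(\hat{\bt}_n)-r_i(\bt)\}\psi(r_i(\bt))
=(\hat{\bt}_n-\bt)'\bS_n(\bt). \label{ineq}
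\end{equation}

Now fix $\bt$ and write $b_i=b_i(\bt)$. Then $\bS_n(\bt)+\bs{U}_n=\sum\z_iD_i$,
where the variables $D_i=I(\varepsilon_i\leq b_i)-I(\varepsilon_i\leq0)$ are
independent. Since $G$ is bounded, and differentiable at zero, there are a
constant $K$ and a bounded function $\omega$, with $\omega(b)\to\omega(0)=0$ as
$b\to0$, such that
\[
E[D_i]=G(b_i)-G(0)=b_i\{g(0)+\omega(b_i)\},\qquad
E[D_i^2]=|E[D_i]|\leq K|b_i|.
\]
By (C1), $\sum\z_ib_i\to\bP_1\bt-\bmu_0$. By (C2),
$\sum\z_ib_i\omega(b_i)\to\bs{0}$: split the sum at $|b_i|=c$, and let
$n\to\infty$ and then $c\to0$. Thus the mean of $\sum\z_iD_i$ tends to
$g(0)(\bP_1\bt-\bmu_0)$. The trace of its covariance matrix is at most
$K\max_i\|\z_i\|\sum\|\z_i\||b_i|$, which tends to zero by (A2) and (C2). By
Chebyshev's inequality,
\begin{equation}
\bS_n(\bt)=\bs{J}(\bt-\w_n)+o_p(1),\quad\text{where }\ \bs{J}=g(0)\bP_1,\quad
\w_n=\bP_1^{-1}\{\bmu_0+\bs{U}_n/g(0)\}. \label{linear}
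\end{equation}

The terms of $\bs{U}_n$ are independent, centred and bounded in norm by
$\max_i\|\z_i\|\to0$, and the sum of their covariance matrices tends to
$\tau(1-\tau)\bP_0$. By Lindeberg's theorem
$\bs{U}_n\overset{L}{\rightarrow}N(\bs{0},\tau(1-\tau)\bP_0)$, and so $\w_n$ has
the limit law in the statement. By (\ref{ineq}) and (\ref{linear}), Lemma
\ref{lem:locate} applies with $\bs{s}_n=\bs{J}^{-1}\bS_n$ and
$\langle\bs{u},\bs{v}\rangle=\bs{u}'\bs{J}\bs{v}$. Hence
$\hat{\bt}_n=\w_n+o_p(1)$ has the same limit law.\hfill$\square$\medskip

\noindent\textbf{Remark}. Kong and Wiens (2014) also state the limit in terms of
(A3), as $N(\Sig_1^{-1}\bmu,\Sig_1^{-1}\Sig_0\Sig_1^{-1})$. This form follows in
the same way from (A1) -- (A3), without (C1) or (C2), when the $\sigma_i$ are
bounded away from zero and $\max_i|\delta_n(\x_i)|\to0$. In that case
$\max_i|a_i|\to0$, and the convergence to $\Sig_0$ gives $\sum\|\z_i\|^2=O(1)$.
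Replace $I(\varepsilon_i\leq0)$ by $I(\varepsilon_i\leq a_i)$ in $\bs{U}_n$ and
$D_i$. By (A1), the variable $\sum\z_i\{D_i-g(a_i)\z_i'\bt/\sigma_i\}$ has mean
and covariance $O(\sum\|\z_i\|^3)=o(1)$. Thus
$\bS_n(\bt)=\Sig_1\bt-\bs{U}_n+o_p(1)$, with
$\bs{U}_n\overset{L}{\rightarrow}N(\bmu,\Sig_0)$, and Lemma \ref{lem:locate}
applies as before.\medskip

\noindent\textbf{Proof of Theorem \ref{thm:loss}}. The form of the least
favourable function goes back to Wiens (1992), and the vector $\bs{h}$ below is
essentially that used by Kong and Wiens (2015) to prove their Proposition 1.
Since $\bP_1=\int v\f\f'd\lambda$ is positive definite, so is $\A$. Put
$\bs{h}=\A^{1/2}(v\bP_1^{-1}-\A^{-1})\f$. Multiplying out,
\[
\int\bs{h}\f'd\lambda=\bs{0},\qquad
\bs{H}\overset{def}{=}\int\bs{h}\bs{h}'d\lambda
=\A^{1/2}\bP_1^{-1}\bP_2\bP_1^{-1}\A^{1/2}-\bs{I}.
\]
Let $\kappa=ch_{\max}(\bs{H})\geq0$, so that the right side of (\ref{maxloss})
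is $V+\eta^2(\kappa+1)$. For $\delta_0\in\Delta_0$ we have
$\A^{1/2}\bs{\beta}=\int\bs{h}\delta_0\,d\lambda$. By the Cauchy--Schwarz
inequality,
$(\bs{u}'\A^{1/2}\bs{\beta})^2\leq\eta^2\bs{u}'\bs{H}\bs{u}\leq\eta^2\kappa$ for
every unit vector $\bs{u}$, whence
\[
\bs{\beta}'\A\bs{\beta}+\int\delta_0^2\,d\lambda\leq\eta^2(\kappa+1).
\]
If $\kappa>0$, equality holds at
$\delta_0=\eta\,\bs{u}'\bs{h}/\sqrt{\kappa}\in\Delta_0$, where $\bs{u}$ is a
unit eigenvector of $\bs{H}$ belonging to $\kappa$. If $\kappa=0$ it holds at
any $\delta_0\in\Delta_0$ with $\int\delta_0^2\,d\lambda=\eta^2$. Such a
function exists because $L_2(\lambda)$ has dimension greater than
$p$.\hfill$\square$

\section*{References}

\begin{description}
\item Arellano, M., Higgins, A., and Weidner, M. (2026), ``Quantile Methods in
Large Panels with Fixed Effects,'' arXiv:2610.38665.

\item Brown, B. M. (1985), ``Multiparameter Linearization Theorems,''
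\textit{Journal of the Royal Statistical Society (Series B)}, 47, 323-331.

\item Brunel, V.-E. (2025), ``Asymptotics of Constrained M-Estimation Under
Convexity,'' arXiv:2511.04612.

\item Chiang, H. D., Galvao, A. F., Wei, C.-M., and Wu, W. B. (2026), ``Two-Way
Fixed-Effects Panel Quantile Regression,'' arXiv:2611.35144.

\item Chiang, H. D., and Wu, W. B. (2026), ``Bias Correction and Inference for
Panel Quantile Regression,'' arXiv:2610.36443.

\item Hjort, N. L., and Pollard, D. (1993), ``Asymptotics for Minimisers of
Convex Processes,'' research report, arXiv:1107.3806.

\item Jure\v{c}kov\'{a}, J. (1977), ``Asymptotic Relations of M-Estimates and
R-Estimates in Linear Regression Model,'' \textit{Annals of Statistics}, 5,
464-472.

\item Knight, K. (1998), ``Limiting Distributions for $L_1$ Regression
Estimators Under General Conditions,'' \textit{Annals of Statistics}, 26,
755-770.

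\item Koenker, R., and Bassett, G. (1978), ``Regression Quantiles,''
\textit{Econometrica}, 46, 33-50.

\item Kong, L., and Wiens, D. P. (2014), ``Robust Quantile Regression Designs,''
Technical Report S129, Department of Mathematical and Statistical Sciences,
University of Alberta.

\item -------- (2015), ``Model-Robust Designs for Quantile Regression,''
\textit{Journal of the American Statistical Association}, 110, 233-245;
arXiv:1403.1638.

\item Minty, G. J. (1962), ``Monotone (Nonlinear) Operators in Hilbert Space,''
\textit{Duke Mathematical Journal}, 29, 341-346.

\item Pollard, D. (1991), ``Asymptotics for Least Absolute Deviation Regression
Estimators,'' \textit{Econometric Theory}, 7, 186-199.

\item Ritov, Y. (1987), ``Tightness of Monotone Random Fields,'' \textit{Journal
of the Royal Statistical Society (Series B)}, 49, 331-333.

\item Ruppert, D., and Carroll, R. J. (1980), ``Trimmed Least Squares Estimation
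in the Linear Model,'' \textit{Journal of the American Statistical Association},
75, 828-838.

\item van der Vaart, A. W. (1998), \textit{Asymptotic Statistics}, Cambridge
University Press.

\item Wiens, D. P. (1992), ``Minimax Designs for Approximately Linear
Regression,'' \textit{Journal of Statistical Planning and Inference}, 31,
353-371.
\end{description}

\end{document}
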